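# Singular values on the boundary of CP and tensor network manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensors of bounded CP rank, tensor rings, and tensor networks with loops do not in general form closed sets. We prove that every limit point outside such a set satisfies an explicit inequality between the extreme singular values of its flattenings. The inequality does not involve the mode sizes, and its constant is the same for all ranks and bond dimensions. For large enough modes, it is sharp for every CP rank $r\ge2$, for rings with even bond dimensions, and for networks with even bond dimensions and a cycle of length three or four, such as the square lattice. As a consequence, singular value decompositions certify that a best approximation exists when the flattenings are well enough conditioned and the residual is small enough.

## 1 Introduction

Jacobsson [Jac25] showed that the tensors of CP rank $r$ and multilinear rank $(r,\dots,r)$ form a homogeneous manifold, and equipped it with a complete metric. Completeness puts the boundary at infinite distance, but a minimizing sequence may still go there. For matrices and tensor trains this is harmless: a singular value tends to zero, and the limit has lower rank. For CP tensors and for networks with loops, the limit can be a *border tensor*, which has no decomposition of the given size, even though all its flattenings may have maximal rank. This is why best approximations fail to exist [SL08; LQY12].

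We show that singular values detect border tensors nonetheless. For a set $J$ of modes, let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of the corresponding flattening, let $m$ be the bound that the format puts on its rank, and set
$$\eta_J=\frac{\sigma_m^2}{\sigma_1^2+\sigma_m^2}.$$
Every border tensor of order $d$ in the CP or tensor ring format satisfies
$$\eta_1+\dots+\eta_d\le1. \tag{1.1}$$
Every border tensor of a network on a connected simple graph has an edge $vw$ with
$$\eta_v+\eta_w+\eta_{\{v,w\}}\le1. \tag{1.2}$$
For example, suppose that a limit of rank $r$ tensors has mode flattenings of rank $r$ and condition number below $\sqrt{d-1}$. Then it has rank $r$, and $\sqrt{d-1}$ cannot be increased.

There are two difficulties in proving such statements.

1. Border tensors have not been classified. Those of a triangle already come from arbitrary degenerations of the matrix multiplication tensor.
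2. The stabilizer of a decomposition is not compact, so the tensor can control its factors only up to a choice of gauge.

We handle them as follows.

1. We never examine a border tensor. Instead, we bound the factors of all nearby decomposable tensors.
2. We measure each factor by its condition number in the best gauge. When two factors are contracted, the squares of these numbers combine like parallel resistances, up to an additive 1 (Lemma 3).

The resulting tests are sufficient conditions, and a flattening contributes only if it attains its rank bound. For CP tensors and rings, small modes can be grouped to achieve this. By homogeneity, every point of the manifold passes the tests after a change of basis.

### Related work

For CP rank two, (1.1) is the known inequality for the entanglement polytope of the W state [Wal+13]. For each fixed format, the Kempf–Ness theorem [KN79] implies that a border tensor cannot have all mode flattenings of maximal rank and perfectly conditioned; see also [BI17; BL20]. That argument gives no explicit constant and no uniformity in the rank.

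Lim and Comon [LC14] obtain best CP approximations by constraining the coherence of the approximant. Evert and De Lathauwer [ED22] give a neighborhood of a third-order tensor in which unconstrained best approximations exist. Its radius depends on the separation of the eigenvalues of matrix pencils. Blomenhofer and Lovitz [BL26] go in the opposite direction to ours: they start from a Kruskal decomposition and determine the border rank.

Nonclosedness of networks with loops is proved in [LQY12; BLF22]. Their quotient geometry is developed in [GPY26; Pae26]. We know of no earlier criterion, uniform in the bond dimensions, that excludes their border tensors by singular values. Our network theorems also produce well-conditioned cores, which rigorous work on contraction often has to assume [Mid+26].

The tools are classical. Lemma 1 combines the concavity of operator means [And79; KA80] with a reverse Hölder inequality of the kind studied in [Bou+09]. Lemma 3 is a matrix analogue of Birkhoff's contraction theorem [Bir57]. The appendix uses the shifting trick for moment maps [Nes84; Bür+18].

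### Structure of the paper

The main results are Theorems 5, 8, 11, and 14.

Section 2 fixes notation and proves the matrix inequality behind all four. Sections 3 to 5 treat CP tensors, rings, and general networks. In each we first bound the factors, then exclude border tensors, and then show sharpness. Section 6 gives consequences for best approximation and for asymptotic subrank.

## 2 Preliminaries

Let $d\ge3$ and $G=\mathrm{GL}(n_1)\times\dots\times\mathrm{GL}(n_d)$. We write $(A_1,\dots,A_d)\cdot T$ for the tensor $T$ multiplied by $A_k$ in mode $k$. Tensors are real, except in Section 6.2, and carry the Euclidean norm.

### 2.1 Tensor formats

A *format* is a set of tensors
$$(A_1,\dots,A_d)\cdot I,\qquad A_k\in\mathbb R^{n_k\times m_k},$$
with $I$ fixed. We call the $A_k$ *cores*. We consider two choices of $I$.

- In the *CP format* of rank $r$, we have $m_k=r$ and $I=\sum_{j=1}^r e_j^{\otimes d}$.
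- A *network format* is given by a connected simple graph on $\{1,\dots,d\}$ and a bond dimension $s_e$ for each edge. Let $\omega_e=\sum_{\alpha=1}^{s_e} e_\alpha\otimes e_\alpha$. Its two factors are called *legs*, and one is placed at each end of $e$. Then $I=\bigotimes_e\omega_e$ and $m_v=\prod_{e\ni v}s_e$.

A path gives tensor trains, a cycle gives tensor rings, and a square grid gives projected entangled pair states (PEPS).

If $n_k\ge m_k$ for all $k$, the tensors with injective cores form one $G$-orbit, the *manifold* of the format. For CP, this is the manifold $\Sigma_r$ of [Jac25].

A *border tensor* lies in the closure of the format but not in the format. Border tensors are nonzero, and $G$ maps border tensors to border tensors.

### 2.2 Singular values

For a nonempty proper set $J$ of modes, $T_J$ is the flattening whose rows are indexed by those modes. Let $m_J=r$ for CP. For a network, let $m_J$ be the product of the $s_e$ over the edges leaving $J$. On the closure of the format, $\operatorname{rank}T_J\le m_J$.

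For $T\neq0$, define
$$\eta_J(T)=\frac{\sigma_{m_J}(T_J)^2}{\sigma_1(T_J)^2+\sigma_{m_J}(T_J)^2}\in[0,\tfrac12],$$
where singular values beyond the rank are zero. This is continuous in $T$. If $\eta_J>0$, we write $\rho_J=\sigma_1^2/\sigma_{m_J}^2$, so that $\eta_J=1/(1+\rho_J)$.

### 2.3 Positive matrices

Inequalities between symmetric matrices refer to the semidefinite order. The *parallel sum* of positive numbers or positive definite matrices is $x:y=(x^{-1}+y^{-1})^{-1}$. We set $x:\infty=\infty:x=x$.

**Lemma 1.** *Let $a,b$ be commuting positive definite matrices with condition numbers at most $K,K'$. Let $V$ have orthonormal columns, and put $E(X)=V^{\mathsf T}XV$. Assume that $E(a^x)$ commutes with $E(b^y)$ for all $x,y>0$. Let $C$ be either of the numbers*
$$1+(K:K'),\qquad \cosh\big(\tfrac12\log KK'\big).$$
*Then there is an $s\in(0,1)$ such that*
$$E(ab)\le E(a^{1/s})^{s}\,E(b^{1/(1-s)})^{1-s}\le C\,E(ab).$$

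*Proof.* Put $\alpha=a^{1/s}$ and $\beta=b^{1/(1-s)}$, so that $ab=\alpha^s\beta^{1-s}$.

The left inequality holds for every $s$. The formula
$$\xi^{\mathsf T}(X:Y)\xi=\min_{\xi'+\xi''=\xi}\big(\xi'^{\mathsf T}X\xi'+\xi''^{\mathsf T}Y\xi''\big)$$
gives $E(X:Y)\le E(X):E(Y)$. For commuting positive definite $X,Y$ we have
$$X^sY^{1-s}=\frac{\sin\pi s}{\pi}\int_0^\infty(\lambda X:Y)\,\lambda^{-s-1}\,d\lambda .$$
Now apply this identity to $(\alpha,\beta)$ and to $(E\alpha,E\beta)$.

For the right inequality, $(E\alpha)^s(E\beta)^{1-s}\le E(s\alpha+(1-s)\beta)$ by the arithmetic–geometric mean inequality. So it suffices to show $s\alpha+(1-s)\beta\le C\,ab$. In a common eigenbasis, with $t=\alpha/\beta$, this reads
$$s\,t^{1-s}+(1-s)\,t^{-s}\le C. \tag{2.1}$$
The statement of the lemma is invariant under rescaling $a$ and $b$, so we may rescale them first.

For the first value of $C$, put their spectra in $[1/K,1]$ and $[1/K',1]$, and take $s=K/(K+K')$. Then $t^{1-s}\le K'$ and $t^{-s}\le K$, so both terms in (2.1) are at most $K:K'$. One of them is also at most 1.

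For the second value, put the spectra in $[K^{-1/2},K^{1/2}]$ and $[K'^{-1/2},K'^{1/2}]$, and take $s=1/2$. The left side of (2.1) is then $\cosh\log(a/b)\le C$. ∎

We use Lemma 1 in two settings.

- *Diagonal setting.* Matrices are $r\times r$. A *split* matrix is a diagonal positive semidefinite matrix, and $\Gamma*\Gamma'$ is the entrywise product.
- *Kronecker setting.* Matrices act on a tensor product of two spaces. A *split* matrix is a product $P\otimes Q$ of positive semidefinite matrices. For $\Gamma$ on $\mathbb R^{p}\otimes\mathbb R^{q}$ and $\Gamma'$ on $\mathbb R^{q}\otimes\mathbb R^{p'}$, we put $\Gamma*\Gamma'=W^{\mathsf T}(\Gamma\otimes\Gamma')W$, where $W(x\otimes y)=x\otimes\omega\otimes y$ and $\omega=\sum_{\alpha=1}^q e_\alpha\otimes e_\alpha$.

In both settings, $*$ is associative and is monotone on positive semidefinite matrices. The product of a split matrix and a positive semidefinite matrix, in either order, is split.

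**Definition 2.** For $\Gamma\ge0$, let
$$K(\Gamma)=\inf\{K\ge1 \mid P\le\Gamma\le KP\text{ for some split }P\}\in[1,\infty].$$

If $A$ is injective, then $K(A^{\mathsf T}A)$ is its squared condition number in the best gauge. On positive definite matrices, $K$ is finite and continuous, and $K(\Gamma^{-1})=K(\Gamma)$.

**Lemma 3.** *In both settings,*
$$K(\Gamma*\Gamma')\le1+\big(K(\Gamma):K(\Gamma')\big), \tag{2.2}$$
$$K(\Gamma*\Gamma')\le\cosh\big(\tfrac12\log K(\Gamma)K(\Gamma')\big). \tag{2.3}$$

*Proof.* Monotonicity gives $K(\Gamma*\Gamma')\le\min(K(\Gamma),K(\Gamma'))$. This settles the case where one of them is infinite.

Otherwise take $K>K(\Gamma)$ and $K'>K(\Gamma')$. We can write $\Gamma=R^{1/2}aR^{1/2}$ and $\Gamma'=R'^{1/2}bR'^{1/2}$, where $R,R'$ are split, $1\le a\le K$, and $1\le b\le K'$. On the kernels of $R$ and $R'$, we take $a$ and $b$ to be the identity.

In the diagonal setting, let $Ve_j=e_j\otimes e_j$ and $D=RR'$.

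In the Kronecker setting, write $R=P\otimes Q$ and $R'=P'\otimes Q'$, and let $\psi=(Q^{1/2}\otimes P'^{1/2})\omega$. If $\psi=0$, then $\Gamma*\Gamma'=0$ and we are done. If not, let $V(x\otimes y)=x\otimes\psi\otimes y/\|\psi\|$ and $D=\|\psi\|^2P\otimes Q'$.

In both cases $D$ is split, and
$$\Gamma*\Gamma'=D^{1/2}E(a\otimes b)D^{1/2}.$$
The matrices $E(a^x\otimes1)$ and $E(1\otimes b^y)$ are diagonal in the first setting. In the second, they have the forms $M\otimes1$ and $1\otimes M'$. Hence they commute, and products of their powers are split. Lemma 1, applied to $a\otimes1$ and $1\otimes b$, gives $K(E(a\otimes b))\le C$. Congruence by $D^{1/2}$ preserves split matrices, so $K(\Gamma*\Gamma')\le C$. Finally, let $K,K'$ decrease to $K(\Gamma),K(\Gamma')$. ∎

## 3 The CP manifold

### 3.1 Conditioning

**Proposition 4.** *Let $S=(A_1,\dots,A_d)\cdot I$ be a nonzero tensor in the CP format, and put $\Gamma_k=A_k^{\mathsf T}A_k$. If $\sum_k\eta_k(S)\ge1+\delta$ with $\delta>0$, then*
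$$K(\Gamma_k)\le\frac{d(1+\delta)}{\delta\,\eta_k(S)}$$
*for every $k$ with $\eta_k(S)>0$.*

*Proof.* We have $S_k=A_kB_k^{\mathsf T}$, where $B_k$ is the Khatri–Rao product of the other cores. Its Gram matrix $\Omega_k=B_k^{\mathsf T}B_k$ is the $*$-product of the $\Gamma_l$ with $l\ne k$.

Suppose $\eta_k>0$. Then $\Gamma_k$ and $\Omega_k$ are positive definite, and the eigenvalues of $\Gamma_k\Omega_k$ are the squared nonzero singular values of $S_k$. Thus $\sigma_{m_k}^2\Omega_k^{-1}\le\Gamma_k\le\sigma_1^2\Omega_k^{-1}$, and
$$K(\Gamma_k)\le\rho_kK(\Omega_k). \tag{3.1}$$

Put $u_l=1/K(\Gamma_l)$ and $U=\sum_lu_l$. At least three of the $\eta_l$ are positive, so at least three of the $u_l$ are. Since $(x+c):y\le(x:y)+c$ for $c\ge0$, repeated use of (2.2) gives
$$K(\Omega_k)\le d+\frac1{U-u_k}.$$
Together with (3.1), this gives $U-u_k\le\rho_ku_k(1+dU)$, and therefore
$$\eta_kU\le u_k(1+dU). \tag{3.2}$$
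This also holds when $\eta_k=0$. Summing over $k$ yields $1+\delta\le1+dU$, so $1/U\le d/\delta$. By (3.2),
$$\frac1{u_k}\le\frac{1/U+d}{\eta_k}\le\frac{d(1+\delta)}{\delta\,\eta_k}.\qquad∎$$

### 3.2 Border tensors

Passing to the limit gives the main result of this section. We allow modes to be grouped, so $r$ may exceed the mode sizes.

**Theorem 5.** *Let $T$ be a limit of tensors of CP rank at most $r$, and suppose that $T$ has rank greater than $r$. Then every partition $J_1,\dots,J_p$ of the modes with $p\geq3$ satisfies*
$$\eta_{J_1}(T)+\dots+\eta_{J_p}(T)\le1.$$

*Proof.* Suppose the sum exceeds 1, and choose a part $J$ with $\eta_J(T)>0$. Let $S^{(i)}\to T$ have rank at most $r$. Write $S^{(i)}_J=A^{(i)}B^{(i)\mathsf T}$, where the $r$ columns of each matrix are tensors of rank at most one.

Merge the modes within each part. By Proposition 4 and continuity, $K(A^{(i)\mathsf T}A^{(i)})$ is bounded for large $i$. Rescale the columns of $A^{(i)}$, and inversely those of $B^{(i)}$, so that the singular values of $A^{(i)}$ lie in a fixed interval $[1,C]$. Then $B^{(i)\mathsf T}=(A^{(i)})^+S^{(i)}_J$ is bounded too.

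Along a subsequence both matrices converge, and the columns of their limits have rank at most one. Hence $T$ has rank at most $r$, a contradiction. ∎

### 3.3 Sharpness

**Proposition 6.** *Let $2\le r\le\min_k n_k$, and let $u_1,\dots,u_d\in(0,\frac12]$ sum to 1. The CP format has a border tensor with $\eta_k=u_k$ for all $k$.*

*Proof.* Let
$$T=\frac{d}{dt}\Big|_{t=0}\bigotimes_{k=1}^d\big(e_1+t\sqrt{u_k}\,e_2\big)+\frac1{\sqrt2}\sum_{j=3}^re_j^{\otimes d}.$$
Difference quotients show that $T$ is a limit of tensors of rank at most $r$. The nonzero eigenvalues of $T_kT_k^{\mathsf T}$ are $1-u_k$, $u_k$, and $r-2$ copies of $\frac12$. Hence $\eta_k=u_k$.

We may assume $n_k=r$. If $T$ had rank $r$, its cores would be invertible, so $T\in G\cdot I$. The nilpotent matrices $Z_k=u_k^{-1/2}e_1e_2^{\mathsf T}$, each acting in its own mode, satisfy $Z_1T=Z_2T=Z_3T$. But comparing entries shows that $Z_1'I=Z_2'I=Z_3'I$ forces $Z_1'$ to be diagonal. A nonzero nilpotent matrix is not similar to a diagonal one, so $T\notin G\cdot I$. ∎

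## 4 The tensor ring manifold

Now the graph is a cycle. Each core has two legs, and $K$ refers to the Kronecker setting.

### 4.1 Conditioning

**Proposition 7.** *Proposition 4 holds for the tensor ring format with arbitrary bond dimensions.*

*Proof.* If two neighboring cores have Gram matrices $\Gamma$ and $\Gamma'$, their contraction has Gram matrix $\Gamma*\Gamma'$. So $S_k=A_kB_k^{\mathsf T}$ with
$$B_k^{\mathsf T}B_k=\Gamma_{k+1}*\dots*\Gamma_{k-1},$$
up to the order of the two legs. The proof of Proposition 4 used only this factorization and (2.2). ∎

### 4.2 Border tensors

**Theorem 8.** *Let $T$ be a border tensor of a tensor ring format. Then every partition $J_1,\dots,J_p$ of the cycle into $p\geq3$ arcs satisfies*
$$\eta_{J_1}(T)+\dots+\eta_{J_p}(T)\le1.$$

*Proof.* Contracting the cores along an arc gives an arbitrary tensor train with the prescribed rank bounds, where the two outer legs are attached to the end modes. These tensor trains form a closed set, since they are characterized by rank conditions on flattenings [Ose11]. The set is invariant under linear maps on either outer leg.

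Suppose the sum exceeds 1. Choose an arc $J$ with $\eta_J(T)>0$, and rings $S^{(i)}\to T$. Write $S_J^{(i)}=A^{(i)}B^{(i)\mathsf T}$, where the two matrices are the contractions along $J$ and along its complement.

Apply Proposition 7 to the ring of $p$ arcs. After a change of basis on the two edges leaving $J$, the singular values of $A^{(i)}$ lie in a fixed interval $[1,C]$. As before, a subsequence of $(A^{(i)},B^{(i)})$ converges. Both limits are tensor trains with the prescribed rank bounds, so $T$ is a tensor ring. This is a contradiction. ∎

### 4.3 Sharpness

The extremal tensors come from a frustrated cycle of spins.

**Proposition 9.** *Let all bond dimensions be even, let $n_k\ge m_k$, and let $u_1,\dots,u_d\in(0,\frac12]$ sum to 1. The ring format has a border tensor such that, for every arc $J$,*
$$\eta_J=\min\Big(\sum_{k\in J}u_k,\ \sum_{k\notin J}u_k\Big).$$
*In particular, $\eta_k=u_k$.*

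*Proof.* We may assume $n_k=m_k$. First let all bond dimensions be 2, and index the bonds by spins $x_k=\pm1$. Mode $k$ has a basis indexed by $(x_{k-1},x_k)$, and $I$ is the sum of the basis tensors $e_x$ over all spin configurations.

Fix signs $\epsilon_k$ with product $-1$, and call site $k$ *broken* if $\epsilon_kx_{k-1}x_k=-1$. Every configuration has an odd number of broken sites. Let $A_k(t)$ be diagonal, with entry $t\sqrt{u_k}$ on the two broken pairs and 1 on the other two. Then
$$T=\lim_{t\to0}t^{-1}(A_1(t),\dots,A_d(t))\cdot I=\sum_k\sqrt{u_k}\sum_{x:\ \text{only }k\text{ broken}}e_x .$$

The flattening $T_J$ is block diagonal, with one block for each of the four values of the spins leaving $J$. These spins determine whether the broken site lies in $J$. Each block therefore has rank one. Two have squared norm $\sum_{k\in J}u_k$, and two have squared norm $\sum_{k\notin J}u_k$. This gives the stated $\eta_J$.

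For general even bond dimensions, take the modewise Kronecker product of $T$ with the tensor $I$ for the bond dimensions $s_e/2$. This does not change any $\eta_J$.

It remains to show that $T$ is not in the format. If it were, its cores would be invertible, so $T\in G\cdot I$. Apply Jensen's inequality to $\langle I,e^XI\rangle$ with $X=\sum_k\log(g_k^{\mathsf T}g_k)$, each term acting in its own mode. For every network, this gives
$$\|g\cdot I\|\ge\|I\|\prod_k|\det g_k|^{1/m_k}. \tag{4.1}$$
Let $h_k(t)$ multiply the broken pairs by $t$ and the others by $t^{-1}$. These matrices have determinant 1, while $h(t)\cdot T=t^{2-d}T\to0$ as $t\to\infty$. This contradicts (4.1). ∎

## 5 Tensor network manifolds

Now the graph is any connected simple graph, and $z$ is its maximal degree. For a core $A_v$ and an edge $e\ni v$, let $K_e(\Gamma_v)$ be the quantity of Definition 2 for the splitting into leg $e$ and the remaining legs. Put
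$$\Lambda=\max_{v}\max_{e\ni v}K_e(\Gamma_v).$$

### 5.1 Conditioning

**Lemma 10.** *Let $S$ have injective cores, and suppose that $\rho_v(S)\le\rho$ for all $v$. Then $S$ has a decomposition with injective cores of condition number at most $(\rho\Lambda)^{z^2}$.*

*Proof.* For positive definite matrices, the infimum in Definition 2 is attained. So let $P\otimes Q\le\Gamma_v\le\Lambda\,P\otimes Q$, with $P$ on the first leg. Choose $x$ with $x^{\mathsf T}Px=1$, and put $\Gamma'=(x\otimes1)^{\mathsf T}\Gamma_v(x\otimes1)$. Then $Q\le\Gamma'\le\Lambda Q$, so
$$\Lambda^{-1}P\otimes\Gamma'\le\Gamma_v\le\Lambda\, P\otimes\Gamma'.$$
Moreover, $K_f(\Gamma')\le\Lambda$ for each remaining leg $f$. By induction there are positive definite $P_{v,e}$ with
$$\bigotimes_{e\ni v}P_{v,e}\le\Gamma_v\le c^2\bigotimes_{e\ni v}P_{v,e},\qquad c=\Lambda^{z-1}.$$

Put $\hat A_v=A_v\bigotimes_eP_{v,e}^{-1/2}$, whose singular values lie in $[1,c]$. Then $S=(\hat A_1,\dots,\hat A_d)\cdot\bigotimes_e\psi_e$, where $\psi_e$ is the matrix $P_{v,e}^{1/2}P_{w,e}^{1/2}$ for $e=vw$.

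To bound $\psi_e$, write $S_v=\hat A_vB^{\mathsf T}$. The condition number of $B$ is at most $\rho^{1/2}c$. Replacing $\hat A_w$ by the identity in $B$ changes it by a factor of at most $c$. After this replacement, $B$ is a Kronecker product with $\psi_e^{\mathsf T}$ as one factor. So $\psi_e$ has condition number at most $\rho^{1/2}c^2$.

Split each $\psi_e$ evenly between its two ends, using its singular value decomposition. The resulting cores have condition number at most
$$c\,(\rho^{1/2}c^2)^{z/2}=\rho^{z/4}\Lambda^{z^2-1}\le(\rho\Lambda)^{z^2}.\qquad∎$$

Such bounds pass to nonzero limits. Indeed, scale all cores to norm one and keep one overall scalar. Along a subsequence the cores converge to injective cores, and then the scalar converges too.

### 5.2 Border tensors

Combining Proposition 7 and Lemma 10 gives the first main result of this section.

**Theorem 11.** *Let $T\ne0$ lie in the closure of a network format, and let $\delta>0$. Suppose that every edge $vw$ satisfies*
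$$\eta_v(T)+\eta_w(T)+\eta_{\{v,w\}}(T)\ge1+\delta .$$
*Then $T$ has a decomposition with injective cores of condition number at most $(5/\delta^3)^{z^2}$. In particular, every border tensor has an edge satisfying (1.2).*

*Proof.* First let $S$ lie in the format and satisfy the hypothesis. Since no $\eta_J$ exceeds $\frac12$, we have $\delta\le\frac12$ and $\eta_v\ge\delta$. Hence the cores are injective, and $\rho_v\le1/\delta$.

Fix an edge $e=vw$, and merge all other vertices into one mode $R$. This makes $S$ a ring of length three with bond dimensions $s_e$, $m_w/s_e$, and $m_v/s_e$. Since $\eta_R=\eta_{\{v,w\}}$, Proposition 7 gives
$$K_e(\Gamma_v)\le\frac{3(1+\delta)}{\delta^2}\le\frac{9}{2\delta^2}.$$
By Lemma 10, $S$ has cores of condition number at most $(9/(2\delta^3))^{z^2}$.

Tensors of the format near $T$ satisfy the hypothesis with a slightly smaller $\delta$. Passing to the limit proves the theorem. ∎

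### 5.3 Sharpness

**Proposition 12.** *Suppose that the graph has a cycle of length three or four, that all bond dimensions are even, and that $n_v\ge m_v$. Then there is a border tensor with $\eta_v+\eta_w+\eta_{\{v,w\}}\ge1$ on every edge.*

*Proof.* Take a shortest cycle, of length $\ell\in\{3,4\}$. It has no chords. Put the tensor of Proposition 9 on it, with all $u_k=1/\ell$, and put $\omega_e$ on every other edge. The argument using (4.1) shows that this is a border tensor.

The factors $\omega_e$ do not affect the $\eta_J$. On an edge of the cycle, the sum is $\frac13+\frac13+\frac13$ or $\frac14+\frac14+\frac12$. On an edge with one end on the cycle, it is $\frac2\ell+\frac12\ge1$. On every other edge, it is $\frac32$. ∎

### 5.4 Mode flattenings

Theorem 11 uses flattenings at pairs of modes. Single modes suffice if the threshold may depend on the degree.

**Lemma 13.** *If $S$ has injective cores and $\rho_v(S)\le\rho$ for all $v$, then $y=\log\Lambda$ satisfies*
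$$y\le\log\rho+\frac{z^2y^2}{8}.$$

*Proof.* Fix $e=vw$, and form the ring on $v,w,R$ as above. Let $\Gamma_R$ be the Gram matrix of the merged core.

For each neighbor $u\ne w$ of $v$, the matrix $\Gamma_u$ is within a factor $\Lambda$ of a product $P_u\otimes Q_u$, with $P_u$ on the leg $uv$. After these replacements, of which there are at most $z-1$, the matrix $\Gamma_R$ is split between the legs toward $v$ and those toward $w$. Hence $K(\Gamma_R)\le\Lambda^{z-1}$.

By (3.1) and (2.3),
$$K_e(\Gamma_v)\le\rho\,K(\Gamma_w*\Gamma_R)\le\rho\cosh(zy/2).$$
Maximize over $v$ and $e$, and use $\log\cosh x\le x^2/2$. ∎

For $\rho$ close to 1, the lemma says that $y$ is either small or large. We exclude the second case by moving within the homogeneous manifold.

**Theorem 14.** *Let $T$ lie in the closure of a network format of maximal degree $z$. Suppose that each $T_v$ has rank $m_v$, and that*
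$$\sigma_1(T_v)/\sigma_{m_v}(T_v)\le\kappa<e^{1/z^2}.$$
*Then $T$ has a decomposition with injective cores of condition number at most $\kappa^{6z^2}$.*

*Proof.* Since the bound passes to limits, we may assume that $T$ lies in the format. Its cores are injective. Put $\rho=\kappa^2$, and choose $\rho'$ with $\rho<\rho'<e^{2/z^2}$.

Lemma 17 in the appendix gives a continuous path of positive definite Gram matrices, starting at those of $T$. Along it all $\rho_v\le\rho'$, and at its end $y<4/z^2$.

If $y\le4/z^2$, then Lemma 13 gives $y\le\log\rho'+y/2$. So $y$ never lies in the nonempty interval $(2\log\rho',\,4/z^2]$. By continuity, $y\le2\log\rho'$ along the whole path.

Letting $\rho'\to\rho$ gives $\Lambda\le\rho^2$ for $T$. Lemma 10 finishes the proof. ∎

Neither the threshold nor the bound depends on the bond dimensions or the number of vertices. We do not claim that this threshold is sharp.

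## 6 Consequences

### 6.1 Best approximations

Let $T\ne0$ be any tensor, and let $\varepsilon>0$ and $g\in G$. Put $\varepsilon'=\varepsilon\prod_k\|g_k\|_2$. In terms of the singular values of $(g\cdot T)_J$, define
$$\eta_J^-=\frac{(\sigma_{m_J}-\varepsilon')_+^2}{(\sigma_1+\varepsilon')^2+(\sigma_{m_J}-\varepsilon')_+^2}.$$

**Corollary 15.** *Assume one of the following.*

1. *The format is CP or a ring, and $\sum_i\eta^-_{J_i}>1$ for some partition as in Theorem 5 or 8.*
2. *The format is a network, and $\eta^-_v+\eta^-_w+\eta^-_{\{v,w\}}>1$ for every edge.*

*Then no border tensor lies within distance $\varepsilon$ of $T$. If some tensor of the format lies within that distance, then $T$ has a best approximation in the format.*

*Proof.* Let $S$ be a border tensor with $\|S-T\|\le\varepsilon$. Then $g\cdot S$ is a border tensor, and Weyl's inequality gives $\eta_J(g\cdot S)\ge\eta_J^-$. This contradicts Theorem 5, 8, or 11. For the second claim, take a point of the closure nearest to $T$. ∎

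For CP tensors and rings, take $g=1$, and suppose that $\sigma_{m_k}(T_k)\ge a$ and $\sigma_1(T_k)\le b$ for all $k$. Then the first condition holds whenever
$$\varepsilon<\frac{\sqrt{d-1}\,a-b}{\sqrt{d-1}+1}.$$
For fixed $a$ and $b$, this radius tends to $a$ as the order grows.

The choice of $g$ makes the corollary applicable at every point of the manifold. If $T=(A_1,\dots,A_d)\cdot I$ has injective cores, choose $g_k$ of norm $1/\sigma_{\min}(A_k)$ such that $g_kA_k$ has orthonormal columns. Then every $\eta_J(g\cdot T)$ equals $\frac12$. For CP, it follows that the distance from $T$ to the border tensors is at least
$$\frac{\sqrt{d-1}-1}{\sqrt{d-1}+1}\,\prod_k\sigma_{\min}(A_k),$$
with no factor depending on $r$.

### 6.2 Asymptotic subrank

The proofs of Theorems 5 and 8 work over $\mathbb C$, with Hermitian Gram matrices. So they constrain all degenerations of the unit tensor and of the matrix multiplication tensor.

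The *subrank* $Q(T)$ is the largest $q$ such that linear maps in the modes take $T$ to $\sum_{j\le q}e_j^{\otimes d}$. The *asymptotic subrank* is $\lim_NQ(T^{\boxtimes N})^{1/N}$, where $\boxtimes$ is the modewise Kronecker product. By [CVZ23, Section 5], it is at most
$$\max_{0\ne S\in\overline{G\cdot T}}\ \min_k e^{H_k(S)}, \tag{6.1}$$
where $H_k(S)$ is the entropy of the eigenvalues of $S_kS_k^*/\|S\|^2$. Put $c_d=d\,(d-1)^{-(d-1)/d}$, so that $c_3\approx1.89$.

**Corollary 16.** *Let $I$ be the CP tensor of rank $m\ge2$, or the ring tensor with all bond dimensions $s\ge2$ and $m=s^2$. Work over $\mathbb C$ with $n_k=m$. Then every nonzero $T\in\overline{G\cdot I}\setminus G\cdot I$ has asymptotic subrank at most $m-2+c_d$. In the CP case, the bound is attained.*

*Proof.* Every $S$ in (6.1) also lies in $\overline{G\cdot I}\setminus G\cdot I$. If all $\eta_k(S)>1/d$, then Theorem 5 or 8 puts $S$ in the format, with invertible cores. This is impossible.

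So in some mode, the smallest eigenvalue is at most $1/d$ times the sum of the smallest and the largest. The normalized pair has entropy at most $\log c_d$. For a mixture of distributions with disjoint supports, the exponential of the entropy is at most the sum of the exponentials. Hence $e^{H_k(S)}\le c_d+m-2$.

The tensor of Proposition 6 is equivalent to the direct sum of the W tensor and a unit tensor of rank $m-2$. The W tensor has asymptotic subrank $c_d$ [VC15], and asymptotic subrank is superadditive. ∎

## A A path to the balanced tensors

**Lemma 17.** *Let a network tensor $S$ have injective cores, with $\rho_v(S)\le\rho$ for all $v$. Let $\rho'>\rho$ and $\theta>0$. Then there is a continuous path of positive definite Gram matrices, starting at those of $S$, along which all $\rho_v\le\rho'$ and at whose end $\log\Lambda<\theta$.*

*Proof.* The $\rho_v$ depend only on the Gram matrices, so we may assume that the cores $A=(A_v)$ are square.

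Let $\mathcal X$ be the quotient of $G$ by left multiplication with orthogonal matrices. This is a product of cones of positive definite matrices. It is a Hadamard manifold, whose geodesics are $t\mapsto e^{tZ}g$ for tuples $Z$ of symmetric matrices. We identify gradients with such tuples.

*Two convex functions.* The function $h(g)=\log\|g\cdot S\|$ is convex on $\mathcal X$, because along a geodesic $\|g\cdot S\|^2$ is a positive combination of exponentials. Its gradient is $\mu(g\cdot S)$, where $\mu_v(S)=S_vS_v^{\mathsf T}/\|S\|^2$.

Let $p_{v,1}\ge\dots\ge p_{v,m_v}$ be the eigenvalues of $\mu_v(S)$, with orthonormal eigenvectors $x_{v,i}$. Put $p_{v,m_v+1}=0$. Define
$$f_0(g)=h(g)+\sum_{v}\sum_{i=1}^{m_v}(p_{v,i}-p_{v,i+1})\log\big\|g_v^{-\mathsf T}x_{v,1}\wedge\dots\wedge g_v^{-\mathsf T}x_{v,i}\big\|,$$
$$f_1(g)=h(g)-\sum_v\frac1{m_v}\log|\det g_v|.$$
Both are convex, for the same reason as $h$. In mode $v$, their gradients are $\mu_v(g\cdot S)-M_v(g)$ and $\mu_v(g\cdot S)-1/m_v$. Here
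$$M_v(g)=\sum_i(p_{v,i}-p_{v,i+1})\Pi_{v,i},$$
and $\Pi_{v,i}$ projects orthogonally onto the span of $g_v^{-\mathsf T}x_{v,1},\dots,g_v^{-\mathsf T}x_{v,i}$.

The matrix $M_v(g)$ has eigenvalues $p_{v,i}$, and $M_v(1)=\mu_v(S)$. Hence $f_0$ is minimal at $g=1$. Since $\mu_v(I)=1/m_v$, the function $f_1$ is minimal at $g=A^{-1}$.

*Every minimizer of $f_1$ has $\Lambda=1$.* Let $g$ be a minimizer, and write $g_vA_v=O_ve^{X_v}$ with $O_v$ orthogonal and $X_v$ symmetric. By convexity, $f_1$ is constant on the geodesic from $A^{-1}$ to $g$. So $\log\|e^{tX}\cdot I\|$ is affine in $t$, which means that $\sum_uX_uI=\lambda I$ for some $\lambda$.

Let $X_v^\perp$ be the component of $X_v$ orthogonal to all operators that act on a single leg. Its partial trace over all legs but one vanishes. Two vertices share at most one edge, so $X_v^\perp I$ is orthogonal to $I$ and to $X_uI$ for $u\ne v$. Therefore
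$$0=\langle X_v^\perp I,X_vI\rangle=\|I\|^2\,\|X_v^\perp\|_F^2/m_v.$$
So $X_v$ is a sum of single-leg operators, and the Gram matrix $e^{2X_v}$ is a Kronecker product over the legs.

*The path.* For $\epsilon>0$ and $t\in[0,1]$, let $g_t$ minimize the strongly convex function
$$(1-t)f_0+tf_1+\frac\epsilon2\operatorname{dist}(\,\cdot\,,1)^2 .$$
Comparison with $g=1$ gives $\frac\epsilon2\operatorname{dist}(g_t,1)^2\le C$, where $C=f_1(1)-\min f_1$. The minimizers are unique and stay in a compact set, so $g_t$ is continuous in $t$. Also $g_0=1$.

The gradient vanishes at $g_t$, so
$$\big\|\mu_v(g_t\cdot S)-(1-t)M_v(g_t)-t/m_v\big\|_F\le\epsilon\operatorname{dist}(g_t,1)\le\sqrt{2\epsilon C}.$$
The matrix $(1-t)M_v(g_t)+t/m_v$ has trace 1 and condition number at most $\rho$. For small $\epsilon$, it follows that $\rho_v(g_t\cdot S)\le\rho'$ for all $t$ and $v$.

At $t=1$, comparison with $A^{-1}$ shows that $\operatorname{dist}(g_1,1)\le\operatorname{dist}(A^{-1},1)$ and that $f_1(g_1)\to\min f_1$ as $\epsilon\to0$. So $g_1$ accumulates only at minimizers of $f_1$, and its value of $\Lambda$ tends to 1. For small $\epsilon$, the Gram matrices of the cores $g_tA$ form the required path. ∎

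## References

[And79] T. Ando. Concavity of certain maps on positive definite matrices and applications to Hadamard products. *Linear Algebra Appl.* 26 (1979).

[BI17] P. Bürgisser and C. Ikenmeyer. Fundamental invariants of orbit closures. *J. Algebra* 477 (2017).

[Bir57] G. Birkhoff. Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.* 85 (1957).

[BL20] M. Bläser and V. Lysikov. Slice rank of block tensors and irreversibility of structure tensors of algebras. *MFCS* (2020).

[BL26] A. Taveira Blomenhofer and B. Lovitz. Border rank=rank for Kruskal tensors and a Kruskal's theorem for skew decompositions. arXiv:2608.21562.

[BLF22] T. Barthel, J. Lu, and G. Friesecke. On the closedness and geometry of tensor network state sets. arXiv:2108.00031.

[Bou+09] J.-C. Bourin, E.-Y. Lee, M. Fujii, and Y. Seo. A matrix reverse Hölder inequality. *Linear Algebra Appl.* 431 (2009).

[Bür+18] P. Bürgisser, C. Franks, A. Garg, R. Oliveira, M. Walter, and A. Wigderson. Efficient algorithms for tensor scaling, quantum marginals, and moment polytopes. *FOCS* (2018).

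[CVZ23] M. Christandl, P. Vrana, and J. Zuiddam. Universal points in the asymptotic spectrum of tensors. *J. Amer. Math. Soc.* 36 (2023).

[ED22] E. Evert and L. De Lathauwer. Guarantees for existence of a best canonical polyadic approximation of a noisy low-rank tensor. arXiv:2112.08283.

[GPY26] B. Gao, R. Peng, and Y. Yuan. Quotient geometry of tensor ring decomposition. arXiv:2601.21874.

[Jac25] S. Jacobsson. A homogeneous geometry of low-rank tensors. arXiv:2512.13594.

[KA80] F. Kubo and T. Ando. Means of positive linear operators. *Math. Ann.* 246 (1980).

[KN79] G. Kempf and L. Ness. The length of vectors in representation spaces. *Lecture Notes in Math.* 732 (1979).

[LC14] L.-H. Lim and P. Comon. Blind multilinear identification. arXiv:1212.6663.

[LQY12] J. M. Landsberg, Y. Qi, and K. Ye. On the geometry of tensor network states. arXiv:1105.4449.

[Mid+26] S. Midha, Y. F. Zhang, D. Malz, D. A. Abanin, and S. Gopalakrishnan. Algorithmic locality of quantum tensor network belief propagation. arXiv:2604.21919.

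[Nes84] L. Ness. A stratification of the null cone via the moment map. With an appendix by D. Mumford. *Amer. J. Math.* 106 (1984).

[Ose11] I. V. Oseledets. Tensor-train decomposition. *SIAM J. Sci. Comput.* 33 (2011).

[Pae26] P. Páez-Velasco. Tensor network manifolds and Riemannian fundamental theorem for tensor networks. arXiv:2606.14613.

[SL08] V. de Silva and L.-H. Lim. Tensor rank and the ill-posedness of the best low-rank approximation problem. *SIAM J. Matrix Anal. Appl.* 30 (2008).

[VC15] P. Vrana and M. Christandl. Asymptotic entanglement transformation between W and GHZ states. *J. Math. Phys.* 56 (2015).

[Wal+13] M. Walter, B. Doran, D. Gross, and M. Christandl. Entanglement polytopes: multiparticle entanglement from single-particle information. *Science* 340 (2013).
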